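\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fit}{\mathsf{Fit}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Distribution Learnability, Reliability, and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
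\maketitle

\begin{abstract}
Ben-David, Bie, Kamath, and Lechner showed that a class of distributions can be learnable in total variation distance without being agnostically learnable for any constant approximation factor. We determine exactly which classes behave this way. A class is agnostically learnable if and only if, from a large number $n$ of \emph{uncorrupted} samples, one can produce a finite list that contains an $\eps$-approximation of the target except with probability $e^{-\Omega(\eps n)}$. The best such rate defines a number $\kappa\ge1$ for each class. The optimal agnostic factor equals $\kappa$ for learners that output a list, lies between $\kappa$ and $2\kappa$ for ordinary learners, and is at most $4\kappa$ for proper learners of separable classes. None of these constants can be improved.

We also obtain the exact threshold on the realizable sample complexity at which the separation appears, and a characterization in terms of compression schemes.
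\end{abstract}

\section{Introduction}
In distribution learning, we observe i.i.d.\ samples from an unknown distribution $p$ and wish to approximate $p$ in total variation distance $\dtv$. Prior knowledge is expressed by a class $\cC$ of distributions. The \emph{realizable} setting promises that $p\in\cC$. The \emph{agnostic}, or \emph{robust}, setting makes no promise, and asks for error at most $\alpha\cdot\dtv(p,\cC)+\eps$ for a constant $\alpha$.

For binary classification, the same classes are learnable in the two settings. Ben-David, Bie, Kamath, and Lechner~\cite{BBKL23} proved that this fails for distributions. For every monotone super-linear function $g$, their main theorem provides a class that is learnable from $g(1/\eps)\log(1/\delta)$ samples, but is not robustly learnable for any $\alpha$. Each member of that class has a light ``indicator'' atom that reveals its identity, and the adversary wins by deleting the atom.

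That theorem concerns one family of examples. It does not say whether other mechanisms can destroy robustness, whether the condition on $g$ is the right one, or which factor $\alpha$ is attainable when robust learning is possible. We therefore ask: which learnable classes are robustly learnable, and with what factor? As in~\cite{BBKL23}, the question is information-theoretic, and we place no limit on computation.

The answer depends on how quickly the failure probability can decay on clean data. In the example above, a learner fails when its $n$ samples miss an indicator of mass $\eta$. This has probability $(1-\eta)^n$, and $\eta$ is also what the adversary pays to delete the indicator. We show that the same correspondence holds for \emph{every} class, once the learner is allowed to output a finite list. Our contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition for robust learnability that refers only to the realizable setting.
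\item We show that this condition determines the optimal approximation factor of each class to within a factor of two, and that no better bounds in terms of it are possible.
\end{itemize}

\subsection{Definitions of Learnability}
The domain $\cX$ is an infinite standard Borel space, such as $\N$ or $\mathbb{R}^d$, and classes are nonempty. For finite measures, $|\mu|$ is the total mass, $\mu\wedge\nu$ is the minimum, and $(\mu-\nu)_+$ is the positive part of the difference. Thus $\dtv(p,q)=|(q-p)_+|=1-|p\wedge q|$. We write $\dtv(p,\cC)=\inf_{q\in\cC}\dtv(p,q)$. Learners may use a random seed. They are measurable, in the sense that the mass which the output gives to any Borel set is a measurable function of the sample and the seed.

We begin with the notions studied in~\cite{BBKL23}.

\begin{definition}[Learnability and robust learnability]
Let $\alpha>0$. Each notion below asks for a learner $A$ and a function $n(\eps,\delta)$, its \emph{sample complexity}. For all $\eps,\delta\in(0,1)$, the stated bound must hold with probability at least $1-\delta$ whenever $S$ consists of at least $n(\eps,\delta)$ i.i.d.\ samples from $p$.
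\begin{itemize}
\item $\cC$ is \emph{learnable}: $\dtv(p,A(S))\le\eps$ for every $p\in\cC$.
\item $\cC$ is \emph{$\alpha$-robustly learnable}: $\dtv(p,A(S))\le\alpha\dtv(p,\cC)+\eps$ for every $p$.
\item $\cC$ is \emph{subtractive $\alpha$-robustly learnable}: $\dtv(p,A(S))\le\alpha\eta+\eps$ for every $\eta\in(0,1)$ and every $p$ such that $(1-\eta)p\le q$ for some $q\in\cC$.
\end{itemize}
We omit $\alpha$ to mean ``for some $\alpha$.'' A learner is \emph{proper} if its output always belongs to $\cC$.
\end{definition}

To prove robust learnability, it is enough to give a separate learner for each $(\eps,\delta)$. Given $n$ samples, a single learner can then run the one for $\eps=\delta=1/i$, with the largest $i\le n$ that the sample size permits.

Next we allow several guesses.

\begin{definition}[List learners]
A \emph{list learner} has a finite sample size $m$ and a finite list size $L$, and maps $S\in\cX^m$ to a list $A(S)$ of $L$ distributions. We write $\dtv(p,A(S))$ for the distance from $p$ to the nearest entry. A class $\cC$ is \emph{$\alpha$-robustly list learnable} if for all $\eps,\delta\in(0,1)$ there is a list learner such that, for every $p$, we have $\dtv(p,A(S))\le\alpha\dtv(p,\cC)+\eps$ with probability at least $1-\delta$ when $S\sim p^m$.
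\end{definition}

Our last definition involves no corruption at all.

\begin{definition}[Reliability and fragility]
For $\eps\in(0,1)$, let
\[
\lambda_\cC(\eps,n)=\inf_A\ \sup_{q\in\cC}\ \P_{S\sim q^n}\big[\dtv(q,A(S))>\eps\big],
\]
where $A$ ranges over list learners with sample size $n$. The \emph{reliability} $b_\cC$ and the \emph{fragility} $\kappa(\cC)$ are defined by
\[
1-b_\cC(\eps)=\lim_{n\to\infty}\lambda_\cC(\eps,n)^{1/n},
\qquad
\kappa(\cC)=\sup_{0<\eps<1}\frac{\eps}{b_\cC(\eps)}\in[1,\infty].
\]
\end{definition}

Concatenating lists obtained from disjoint samples shows that $\lambda_\cC(\eps,\cdot)$ is submultiplicative. By Fekete's lemma, the limit exists and equals $\inf_n\lambda_\cC(\eps,n)^{1/n}$. To pass from sample complexity to reliability we will use
\begin{equation}\label{eq:exp}
1-e^{-\eps/d}\ \ge\ \frac{\eps}{d+\eps}\ \ge\ \frac{\eps}{d+1}\qquad(d>0,\ 0<\eps<1).
\end{equation}

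\subsection{Results and Techniques}
Our main result turns the separation of~\cite{BBKL23} into a characterization.

\begin{theorem}[Informal]\label{inf:char}
A class is robustly learnable if and only if it can be list learned in the realizable setting from $n_0(\eps)+O(\log(1/\delta)/\eps)$ samples, for some function $n_0$.
\end{theorem}

The function $n_0$ is arbitrary, so only the price of confidence matters. This statement follows from a quantitative one.

\begin{theorem}[Informal]\label{inf:main}
For every class $\cC$, the optimal factor for robust list learning is exactly $\kappa(\cC)$. The optimal factor for robust learning lies between $\kappa(\cC)$ and $2\kappa(\cC)$. For separable classes, a proper learner achieves $4\kappa(\cC)$.
\end{theorem}

For the lower bound, we run a robust learner on all small subsets of a clean sample. An entropy argument shows that it fails on all of them with probability at most $(1-\eta+o(1))^n$, where $\eta$ is the mass whose deletion it tolerates. For the upper bound, a change of measure shows that a reliable learner survives corruption. Using this once gives the factor $2\kappa+2$. To reach the sharp factor, we repeatedly mix the learner's own hypotheses back into its input. See Section~\ref{sec:main}, which also gives a version for nonlinear error bounds that covers classes with $\kappa=\infty$.

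The characterization identifies all the sample complexities at which the separation occurs.

\begin{theorem}[Informal]\label{inf:threshold}
Let $g$ be monotone. Learnability with $g(1/\eps)\ln(1/\delta)$ samples implies robust learnability if and only if $g(t)=O(t)$. For $g(t)=dt$ with $d\ge1$, the best factor that can be guaranteed lies between $2d$ and $2d+2$.
\end{theorem}

The formal version, in Section~\ref{sec:threshold}, allows any dependence on $\delta$. We then show that the constants in Theorem~\ref{inf:main} are optimal.

\begin{theorem}[Informal]\label{inf:tight}
For every $k\ge1$, some learnable class of fragility $k$ requires the factor $2k$, and requires $4k$ of proper learners. For every $k\ge2$, some class of fragility $k$ admits the factor $k$.
\end{theorem}

Finally, \cite{BBKL23} showed that realizable compression schemes do not give robustness. They do as soon as their failure probability decays fast enough, and this is also necessary.

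\begin{theorem}[Informal]\label{inf:compression}
A class is robustly learnable if and only if it has realizable compression schemes that fail on $n$ samples with probability $e^{-\Omega(\eps n)}$.
\end{theorem}

The formal statements are located as follows.
\begin{itemize}
\item The characterization (Theorems~\ref{inf:char} and~\ref{inf:main}): Theorem~\ref{thm:main} and Corollary~\ref{cor:char}.
\item The threshold (Theorem~\ref{inf:threshold}): Theorem~\ref{thm:threshold}.
\item Optimality of the constants (Theorem~\ref{inf:tight}): Theorem~\ref{thm:tight}.
\item Compression schemes (Theorem~\ref{inf:compression}): Theorem~\ref{thm:compression}.
\end{itemize}

\paragraph{The role of lists.}
The order of the ordinary sample complexity cannot characterize robustness. Bernoulli distributions need $\Theta(\log(1/\delta)/\eps^2)$ samples and are robustly learnable. Adding to them, on a disjoint part of the domain, the class of~\cite{BBKL23} with $g(t)=t^2$ preserves this order and destroys robustness. Lists tell the two classes apart, since a fixed finite list covers all Bernoulli distributions and never fails.

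\subsection{Related Work}
The closest work is~\cite{BBKL23}. Besides the separation, it shows that learnability implies robustness to additive corruption, and that subtractive robustness implies general robustness. We use its indicator construction, which builds on~\cite{LB24}, as well as its strategy of running a learner on subsets of the sample and then selecting a hypothesis (see also~\cite{ABHLMP20,HKLM22}). Lechner, Bie, and Kamath~\cite{LBK25} extended the separation to adaptive additive adversaries, with the same class and the same condition on $g$. Afzali et al.~\cite{AABKLMS26} proved that learnable classes are privately learnable. Their algorithm also feeds samples from learned hypotheses to a learner, for a different purpose. Robust compression schemes give a sufficient condition for robust learnability~\cite{ABHLMP20}, but they are defined in terms of corrupted data. Lechner and Ben-David~\cite{LB24} ruled out characterizations of distribution learnability by certain combinatorial dimensions; fragility is not a dimension of that kind.

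For finite classes, Yatracos' method achieves the factor $3$~\cite{Yat85}. Bousquet, Kane, and Moran~\cite{BKM19} showed that $3$ is optimal for proper learners and that improper learners achieve $2$. This matches a lower bound of Chan et al.~\cite{CDSS14}, and is attainable with nearly optimal sample size~\cite{BBEKM21}. Finite classes have $\kappa=1$, so our bound $2\kappa$ extends the factor $2$ to all classes. Our lower bound in Section~\ref{sec:tight} starts from the birthday-paradox constructions of~\cite{CDSS14,BKM19}.

Connections between tail bounds and robustness are known in other settings. He, Jure\v{c}kov\'a, Koenker, and Portnoy~\cite{HJKP90} related the tails of regression estimators at a fixed sample size to their breakdown points. Georgiev and Hopkins~\cite{GH22} showed that private algorithms with very small failure probability are robust. It is also folklore that an algorithm which uses far fewer than $1/\eta$ samples is unlikely to notice an $\eta$-corruption. With hypothesis selection, this already gives \emph{some} constant factor for classes learnable from $O(1/\eps)$ samples. To our knowledge, the converse for every class and the sharp constants are new.

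Learners that output lists appear in list-decodable learning~\cite{CSV17}. Lemma~\ref{lem:hit} below is a statement of the kind provided by hypergraph containers~\cite{BMS15,ST15}, and we do not claim it as a new phenomenon. We prove it directly, using the conditioning argument from correlation rounding and finite de Finetti theorems~\cite{RT12,BGK24}.

\section{Reliability Characterizes Robust (Agnostic) Learnability}\label{sec:main}
We now state the characterization precisely. A class is \emph{separable} if it has a countable subset that is dense under $\dtv$. Every class on a countable domain is separable, as is every class of densities with respect to a fixed $\sigma$-finite measure.

\begin{theorem}[Formal version of Theorem~\ref{inf:main}]\label{thm:main}
Let $\cC$ be any class, let $\kappa=\kappa(\cC)$, and let $\alpha\in(0,\infty)$.
\begin{enumerate}
\item $\cC$ is $\alpha$-robustly list learnable if and only if $\alpha\ge\kappa$. In particular, it is not $\alpha$-robustly learnable when $\alpha<\kappa$.
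\item If $\kappa<\infty$, then $\cC$ is $2\kappa$-robustly learnable. If moreover $\cC$ is separable, then it is $4\kappa$-robustly learnable by a proper learner.
\item $\cC$ is not subtractive $\alpha$-robustly learnable when $\alpha<\kappa-1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Formal version of Theorem~\ref{inf:char}]\label{cor:char}
$\cC$ is robustly learnable if and only if there are $d>0$ and $n_0:(0,1)\to\N$ such that, for all $\eps,\delta\in(0,1)$,
\[
n\ge n_0(\eps)+\frac{d\ln(1/\delta)}{\eps}\quad\Longrightarrow\quad\lambda_\cC(\eps,n)<\delta.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, robust learnability is equivalent to $\kappa<\infty$. If $\kappa<\infty$, then $1-b_\cC(\eps)\le1-\eps/\kappa<e^{-\eps/\kappa}$. Hence $\lambda_\cC(\eps,n)<e^{-\eps n/\kappa}$ for all large $n$, and $d=\kappa$ works. Conversely, the condition gives $\lambda_\cC(\eps,n)\le e^{-\eps(n-n_0(\eps))/d}$, so $\kappa\le d+1$ by~\eqref{eq:exp}.
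\end{proof}

We derive Theorem~\ref{thm:main} from an equivalence that also covers nonlinear error bounds. A \emph{modulus} is a continuous function $\omega:[0,1]\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(s)-s$ is nondecreasing. A modulus is strictly increasing and satisfies $\omega(s)\ge s$. Examples are $\alpha s$ for $\alpha\ge1$, and $2\sqrt{s}$.

\begin{theorem}\label{thm:modulus}
For every class $\cC$ and modulus $\omega$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\omega(b_\cC(\eps))\ge\eps$ for all $\eps\in(0,1)$.
\item[(b)] For all $\eps,\delta\in(0,1)$ there is a list learner $A$ such that, on a sample $S$ from any $p$, we have $\dtv(p,A(S))\le\omega(\dtv(p,\cC))+\eps$ with probability at least $1-\delta$.
\end{enumerate}
They imply that an ordinary learner can achieve error $2\omega(\dtv(p,\cC))+\eps$ and, if $\cC$ is separable, that a proper learner can achieve error $4\omega(\dtv(p,\cC))+\eps$.
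\end{theorem}

Here is the idea behind the algorithm. Suppose that $q\in\cC$ and $\dtv(p,q)=\eta$. The sample contains a subsample from the normalization of $p\wedge q$. Any event concerning $n$ such points is at most $(1-\eta)^{-n}$ times as likely as it is under $q$. A reliable learner therefore finds some $h$ within about $\omega(\eta)$ of $q$, and hence within $\omega(\eta)+\eta$ of $p$.

To remove the extra $\eta$, consider the part of $q$ that is missing from $p$. If $h$ misses it too, then it does not contribute to $\dtv(p,h)$. If $h$ covers some of it, then samples from $h$ restore that mass, and we can run the learner again on better data. The second case cannot occur many times.

\begin{claim}\label{clm:upper}
Assume (a). For every integer $T\ge2$ and $\delta\in(0,1)$ there is a list learner with the following property. On a sample from any $p$, with probability at least $1-\delta$, its list has an entry $h$ for which
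\[
\max\{\dtv(h,p),\ \dtv(h,\cC)\}\le\omega(\dtv(p,\cC))+4/T.
\]
\end{claim}

The converse passes through an intermediate notion. For $\eta,\eps\in(0,1)$, call a list learner $A$ \emph{$(\eta,\eps)$-erasure tolerant} if the following holds for every $q\in\cC$ and every Borel set $B$ with $q(B)\ge1-\eta$: on a sample $S$ from $q(\cdot\mid B)$, we have $\dtv(q,A(S))\le\eps$ with probability at least $1/2$.

\begin{claim}\label{clm:tolerant}
Assume (b). If $\omega(\eta)<\eps$, then $\cC$ has an $(\eta,\eps)$-erasure tolerant list learner.
\end{claim}

\begin{claim}\label{clm:reliable}
If $\cC$ has an $(\eta,\eps)$-erasure tolerant list learner, then $b_\cC(\eps)\ge\eta$.
\end{claim}

\subsection{Proof of the Characterization}
We prove the three claims in order, and then deduce the two theorems.

\subsubsection{Proof of Claim~\ref{clm:upper}}
The following lemma describes one round of the algorithm. Its guarantee depends only on the mass of $q$ that a measure $\mu$ fails to cover.

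\begin{lemma}\label{lem:fit}
Assume (a), and fix an integer $T\ge2$ and $\delta'\in(0,1)$. There is a list learner $\Fit$ such that for every $q\in\cC$ and every measure $\mu$ with $1\le|\mu|\le T$, on a sample $S$ from $\mu/|\mu|$, with probability at least $1-\delta'$,
\[
\dtv(q,\Fit(S))\le\omega\big(|(q-\mu)_+|\big)+2/T.
\]
\end{lemma}
\begin{proof}
For $j=1,\dots,T-1$, define $\eta_j$ by $\omega(\eta_j)=(j-1)/T$. Then $\eta_j\le1-2/T$, and (a) gives $b_\cC(j/T)>\eta_j$. So for a large enough $n$ there are list learners $A_1,\dots,A_{T-1}$ with sample size $n$ and
\begin{equation}\label{eq:Aj}
\sup_{q\in\cC}\ \P_{S\sim q^n}\big[\dtv(q,A_j(S))>j/T\big]\le\frac{\delta'}{2}(1-\eta_j)^n.
\end{equation}
The learner $\Fit$ takes $n'=\lceil T^2(n+4\ln(2/\delta'))\rceil$ samples, runs every $A_j$ on every subsequence of length $n$, and concatenates the results.

Put $s=|(q-\mu)_+|$ and $j=\lceil T\omega(s)\rceil+1$, so that $j/T\le\omega(s)+2/T$. If $j\ge T$, the asserted bound is at least $1$ and there is nothing to prove. Otherwise $s\le\eta_j$. The distribution $\mu/|\mu|$ is a mixture in which the component $v=(q\wedge\mu)/(1-s)$ has weight $(1-s)/|\mu|\ge2/T^2$. The number of samples drawn from this component is binomial with mean at least $2n+8\ln(2/\delta')$. By Proposition~\ref{prop:chernoff}, it is at least $n$ except with probability $\delta'/2$. Given this event, the first $n$ such samples have law $v^n\le(1-\eta_j)^{-n}q^n$. By~\eqref{eq:Aj}, $A_j$ fails on them with probability at most $\delta'/2$.
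\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:upper}]
Take $\Fit$ with $\delta'=\delta/T$, and draw $T$ independent batches of $n'$ samples from $p$. We build a tree of depth $T$ whose non-root nodes are labeled by distributions. Consider a node at depth $t<T$, and let $h_1,\dots,h_t$ be the labels on the path to it. At this node we simulate $n'$ samples from
\[
\frac{p+h_1+\dots+h_t}{t+1},
\]
using batch $t+1$ for the draws from $p$ and fresh randomness for everything else. The entries that $\Fit$ returns on this sample label the children of the node. The output is the list of all labels.

Choose $q\in\cC$ with $\omega(\dtv(p,q))\le\omega(\dtv(p,\cC))+1/T$. For the analysis we select one path $h_1,\dots,h_T$. Given $h_1,\dots,h_t$, put
\[
\mu_t=p+h_1+\dots+h_t,\qquad s_t=|(q-\mu_t)_+|,
\]
and let $h_{t+1}$ be the first child with
\begin{equation}\label{eq:child}
\dtv(q,h_{t+1})\le\omega(s_t)+2/T.
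\end{equation}
The path up to depth $t$ is independent of batch $t+1$ and of the randomness used at depth $t$. By Lemma~\ref{lem:fit} and a union bound, the entire path exists with probability at least $1-\delta$.

We have $\dtv(p,q)=s_0\ge s_1\ge\dots\ge s_T\ge0$. Hence $s_t-s_{t+1}\le1/T$ for some $t<T$. Let $h=h_{t+1}$. By~\eqref{eq:child}, $\dtv(h,\cC)\le\omega(s_0)+2/T$.

All real numbers $x,y,z$ satisfy
\[
|x-y|\le|x-z|+|y-z|-2(z-\max\{x,y\})_+.
\]
Indeed, this is an equality if $z\ge\max\{x,y\}$, and is the triangle inequality otherwise. Apply it to the densities of $p,h,q$ and integrate. Since $\max\{p,h\}\le\mu_{t+1}$, we get
\begin{align*}
\dtv(p,h)&\le\dtv(p,q)+\dtv(h,q)-s_{t+1}\\
&\le s_0+\big(\omega(s_t)-s_t\big)+3/T\\
&\le\omega(s_0)+3/T.
\end{align*}
The last step uses that $\omega(s)-s$ is nondecreasing. The claim now follows from the choice of $q$.
\end{proof}

\subsubsection{Proof of Claim~\ref{clm:tolerant}}
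A robust learner approximates the corrupted distribution, whereas we need to approximate $q$. The triangle inequality would again lose $\eta$. We avoid this loss by replacing the erased mass with noise that no learner can approximate.

\begin{lemma}\label{lem:noise}
Let $A$ be a list learner with sample size $m$ and list size $L$. Let $\gamma>0$ and $J=\lceil4L(m+1)/\gamma\rceil$, and let $W\subseteq\cX$ be any set of $J^2$ points. Let $r=\frac1J\sum_{j=1}^J\delta_{y_j}$, where the $y_j$ are independent and uniform on $W$. Then, for every distribution $v$ and $\eta\in[0,1]$, with probability at least $3/4$ over $r$, the sample $S\sim((1-\eta)v+\eta r)^m$ and the seed, every $h\in A(S)$ has $|h\wedge r|\le\gamma$.
\end{lemma}
\begin{proof}
Generate each draw from $r$ by choosing a uniform index in $[J]$, and let $I$ be the set of indices chosen. Condition on $I$, on $S$ and on the seed. The points $y_j$ with $j\notin I$ remain uniform on $W$. Each entry $h$ satisfies
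\[
|h\wedge r|\le\frac mJ+\sum_{j\notin I}h(\{y_j\}),
\]
and the right side has expectation at most $m/J+J/J^2=(m+1)/J$. Apply Markov's inequality and a union bound over the $L$ entries.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:tolerant}]
Let $\gamma=(\eps-\omega(\eta))/2$, and let $A$ be the learner from (b) with accuracy $\gamma$ and failure probability $1/4$. Take $m,W,r$ as in Lemma~\ref{lem:noise}. On input $x\in\cX^m$, the learner $A'$ runs $A$, with one common seed, on every sequence whose $i$-th term lies in $\{x_i\}\cup W$ for each $i$. It concatenates these $(|W|+1)^m$ lists.

Fix $q\in\cC$ and $B$ with $q(B)\ge1-\eta$. Put $v=q(\cdot\mid B)$ and $p=(1-\eta)v+\eta r$. Since $(1-\eta)v\le q$, we have $\dtv(p,q)\le\eta$ and $p\le q+r$. Draw $x\sim v^m$, and obtain $S\sim p^m$ by replacing each term, independently with probability $\eta$, by a draw from $r$. Then $A(S)$ is contained in $A'(x)$.

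With probability at least $1/2$, some $h\in A(S)$ has both $\dtv(h,p)\le\omega(\eta)+\gamma$ and $|h\wedge r|\le\gamma$. From $p\le q+r$ we get $|h\wedge p|\le|h\wedge q|+|h\wedge r|$. Therefore $\dtv(h,q)\le\dtv(h,p)+\gamma\le\eps$.
\end{proof}

\subsubsection{Proof of Claim~\ref{clm:reliable}}
Running a learner with sample size $m$ on disjoint blocks gives failure probability about $2^{-n/m}$. This rate deteriorates with $m$. The next lemma shows that using \emph{all} $m$-tuples gives a rate that is independent of $m$.

\begin{lemma}\label{lem:hit}
For all $m\in\N$ and $0<\eta'<\eta<1$ there is $K=K(m,\eta,\eta')$ with the following property. Let $q$ be a distribution, and let $G\subseteq\cX^m$ be a Borel set such that $q(\cdot\mid B)^m(G)\ge1/4$ whenever $q(B)\ge1-\eta$. Let $F$ be the set of $x\in\cX^n$ such that $(x_{i_1},\dots,x_{i_m})\notin G$ for all distinct indices $i_1,\dots,i_m$. Then $q^n(F)\le K(1-\eta')^n$.
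\end{lemma}
\begin{proof}
Put $a=\ln\frac1{1-\eta'}$, and let $H$ be the binary entropy in nats. Choose $\zeta\in(0,1/2)$ with
\[
(1-\zeta)\ln\frac1{1-\eta}-H(\zeta)>a,
\]
and put $\tau=\frac14(\zeta(1-\eta))^m$. We first show that, for every distribution $P$,
\begin{equation}\label{eq:tilt}
\KL(P\|q)\le a\quad\Longrightarrow\quad P^m(G)\ge\tau.
\end{equation}
Let $B=\{dP/dq\ge\zeta\}$, so that $P(B)\ge1-\zeta$. Data processing for the partition $\{B,B^c\}$ gives
\[
a\ge P(B)\ln\frac1{q(B)}-H(P(B))\ge(1-\zeta)\ln\frac1{q(B)}-H(\zeta).
\]
Thus $q(B)>1-\eta$. Since $P\ge\zeta(1-\eta)\,q(\cdot\mid B)$, this proves~\eqref{eq:tilt}.

We may assume $q^n(F)>0$. Let $(X_1,\dots,X_n)$ have law $q^n(\cdot\mid F)$, which is exchangeable. Given $X_1,\dots,X_t$, let $P_t$ be the conditional law of $X_{t+1}$, and let $Q_{t,j}$ be that of $(X_{t+1},\dots,X_{t+j})$. Put $e_t=\E\,\KL(P_t\|q)\ge0$. The chain rule gives
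\[
\sum_{t=0}^{n-1}e_t=\ln\frac1{q^n(F)}<\infty.
\]
By exchangeability, every coordinate of $Q_{t,j}$ has law $P_t$. So, for $t+j\le n$,
\begin{equation}\label{eq:chain}
e_t+\dots+e_{t+j-1}=\E\,\KL(Q_{t,j}\|q^j)=je_t+\E\,\KL(Q_{t,j}\|P_t^j).
\end{equation}
The case $j=2$ shows that $e_t$ is nondecreasing.

Now suppose $t+m\le n-1$. Almost surely $Q_{t,m}(G)=0$, and hence
\[
\KL(Q_{t,m}\|P_t^m)\ge-\ln(1-P_t^m(G))\ge P_t^m(G).
\]
Together with~\eqref{eq:tilt}, this shows that almost surely
\[
\KL(P_t\|q)+\frac a\tau\,\KL(Q_{t,m}\|P_t^m)\ge a.
\]
By~\eqref{eq:chain} and monotonicity, $\E\,\KL(Q_{t,m}\|P_t^m)\le m(e_{t+m}-e_t)$. With $C=\max\{1,am/\tau\}$, taking expectations yields $e_t+C(e_{t+m}-e_t)\ge a$. Equivalently,
\[
a-e_{t+m}\le(1-1/C)(a-e_t).
\]
Iterating, and using monotonicity once more, we obtain $a-e_t\le a(1-1/C)^{\lfloor t/m\rfloor}$ for all $t<n$. Summing over $t$ gives $\ln(1/q^n(F))\ge an-amC$. The lemma follows with $K=e^{amC}$.
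\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:reliable}]
Let $A$ be $(\eta,\eps)$-erasure tolerant with sample size $m$. Given $n\ge m$ samples, run $A$ with $n^2$ independent seeds on every $m$-tuple with distinct indices, and concatenate the lists.

For $q\in\cC$, let $G$ be the set of $x\in\cX^m$ for which $\dtv(q,A(x))\le\eps$ with probability at least $1/4$ over the seed. If $q(B)\ge1-\eta$, then erasure tolerance gives $1/2\le q(\cdot\mid B)^m(G)+1/4$. So Lemma~\ref{lem:hit} applies. For each $\eta'\in(0,\eta)$, the new learner fails with probability at most
\[
K(1-\eta')^n+(3/4)^{n^2},
\]
and $K$ does not depend on $q$. Taking $n$-th roots gives $b_\cC(\eps)\ge\eta'$. Let $\eta'\to\eta$.
\end{proof}

\subsubsection{Proofs of Theorems~\ref{thm:modulus} and~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
Claim~\ref{clm:upper} shows that (a) implies (b). Suppose that (b) holds and that $\omega(b_\cC(\eps))<\eps$ for some $\eps\in(0,1)$. Then $b_\cC(\eps)<1$, and by continuity some $\eta\in(b_\cC(\eps),1)$ has $\omega(\eta)<\eps$. Claims~\ref{clm:tolerant} and~\ref{clm:reliable} give $b_\cC(\eps)\ge\eta$, a contradiction.

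For the last assertion, put $\rho=\omega(\dtv(p,\cC))+4/T$. Apply Proposition~\ref{prop:select}, with a fresh sample, to the list from Claim~\ref{clm:upper}. With probability at least $1-2\delta$, there is an entry $h$ as in that claim, and the output $\hat p$ satisfies $\dtv(\hat p,h)\le\rho+\gamma$. Then
\[
\dtv(\hat p,p)\le2\rho+\gamma\qquad\text{and}\qquad\dtv(\hat p,\cC)\le2\rho+\gamma.
\]
The ordinary learner outputs $\hat p$. The proper learner outputs the first term $\hat q$ of a fixed dense sequence in $\cC$ with $\dtv(\hat p,\hat q)\le\dtv(\hat p,\cC)+\gamma$. Its error is at most $4\rho+3\gamma$. Take $T$ large and $\gamma,\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\alpha\ge1$, condition (a) for the modulus $\omega(s)=\alpha s$ says exactly that $\kappa\le\alpha$. This proves item~2, and item~1 for $\alpha\ge1$.

No class is $\alpha$-robustly list learnable with $\alpha<1$. Indeed, apply Lemma~\ref{lem:noise} with $\eta=1$ to a learner with accuracy $\gamma$ and failure probability $1/4$. With positive probability, some entry has $1-\gamma\le\dtv(h,r)\le\alpha+\gamma$, and $\gamma$ is arbitrary. Since $\kappa\ge1$, item~1 is complete.

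Finally, suppose that $\cC$ is subtractive $\alpha$-robustly learnable. Let $\eps\in(0,1)$ and $0<\eta<\eps/(\alpha+1)$. If $q\in\cC$ and $q(B)\ge1-\eta$, then $v=q(\cdot\mid B)$ satisfies $(1-\eta)v\le q$ and $\dtv(v,q)\le\eta$. So the learner with accuracy $\eps-(\alpha+1)\eta$ and failure probability $1/2$ is $(\eta,\eps)$-erasure tolerant. Claim~\ref{clm:reliable} gives $b_\cC(\eps)\ge\eps/(\alpha+1)$, that is, $\kappa\le\alpha+1$.
\end{proof}

\paragraph{Sample complexity.}
The reduction has polynomial overhead under a natural quantitative hypothesis. Suppose that $\cC$ is learnable from $n_0(\eps)+d\ln(1/\delta)/\eps$ samples, where $d\ge1$ and $n_0$ is nonincreasing. Take $\omega(s)=(d+1)s$. By~\eqref{eq:exp}, the left side of~\eqref{eq:Aj} for this learner is at most
\[
e^{n_0(1/T)/d}\Big(1-\eta_j-\frac1{T(d+1)}\Big)^n
\le(1-\eta_j)^n\exp\Big(\frac{n_0(1/T)}d-\frac n{T(d+1)}\Big).
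\]
So $n=O(T(n_0(1/T)+d\ln(T/\delta)))$ suffices. The tree uses $Tn'$ samples, and the logarithm of its size is $O(Tn\log n')$. Take $T=\lceil16/\eps\rceil$ and select with Proposition~\ref{prop:fast} at accuracy $\eps/2$. For constant $\delta$, this gives a $(2d+2)$-robust learner that uses $\widetilde O((n_0(\eps/17)+d)/\eps^4)$ samples. We do not claim that this bound is optimal.

\section{Learnability Implies Robust Learnability Exactly Up to Linear Rates}\label{sec:threshold}
We now determine which bounds on the ordinary sample complexity force robustness.

\begin{theorem}[Formal version of Theorem~\ref{inf:threshold}]\label{thm:threshold}
Let $n:(0,1)^2\to\{1,2,\dots\}$ be nonincreasing in its first argument, and put
\[
f(\eps)=\inf_{0<\delta<1}\frac{n(\eps,\delta)}{\ln(1/\delta)},\qquad d=\sup_{0<\eps<1}\eps f(\eps).
\]
\begin{itemize}
\item If $d<\infty$, then every class that is learnable with sample complexity $n$ is $(2d+2)$-robustly learnable.
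\item If $d=\infty$, then some class on a countable domain is learnable with sample complexity $n$, but is neither robustly nor subtractive robustly learnable.
\end{itemize}
\end{theorem}

For $n(\eps,\delta)=\lceil g(1/\eps)\ln(1/\delta)\rceil$ we have $f(\eps)=g(1/\eps)$. A separating class thus exists if and only if $g(t)/t$ is unbounded. This contains the main theorem of~\cite{BBKL23}. For $g(t)=dt$ with $d\ge1$, Theorem~\ref{thm:tight} below shows that no factor smaller than $2d$ can be guaranteed.

The second item uses the construction of~\cite{BBKL23} with free parameters, for which we can compute the fragility exactly. Let $\Pi$ be a nonempty countable set of pairs $(a,\eta)$ with $0<\eta\le a\le1$. Let $\cQ(\Pi)$ consist of the distributions
\[
q_{a,\eta,r}=(1-a)\delta_0+(a-\eta)r+\eta\,\delta_{[a,\eta,r]},\qquad(a,\eta)\in\Pi.
\]
Here $r$ ranges over the finitely supported distributions on $\{1,2,\dots\}$ with rational weights, and each indicator $[a,\eta,r]$ is a new point of the domain.

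\begin{claim}\label{clm:Q}
There is a learner whose error on $n$ samples from $q_{a,\eta,r}$ is always at most $a$, and is zero except with probability $(1-\eta)^n$. Moreover, $\kappa(\cQ(\Pi))=\sup_{(a,\eta)\in\Pi}a/\eta$.
\end{claim}
\begin{proof}
The learner returns the distribution named by an indicator if it sees one, and $\delta_0$ otherwise. Let $k=\sup a/\eta$. If $k<\infty$, the error can exceed $\eps$ only when $a>\eps$, in which case $\eta\ge\eps/k$. So the reliability at $\eps$ is at least $\eps/k$, and $\kappa\le k$.

Conversely, suppose $\kappa<\infty$, and fix $(a,\eta)\in\Pi$. Theorem~\ref{thm:main} gives a $\kappa$-robust list learner with accuracy $\gamma$ and failure probability $1/4$. Run it on $p=(1-a)\delta_0+ar$, with $r$ from Lemma~\ref{lem:noise} and $W\subseteq\{1,2,\dots\}$. We have $\dtv(p,q_{a,\eta,r})=\eta$, and $|h\wedge p|\le1-a+|h\wedge r|$ for every $h$. So with positive probability some entry satisfies $a-\gamma\le\dtv(h,p)\le\kappa\eta+\gamma$. Letting $\gamma\to0$ gives $\kappa\ge a/\eta$.
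\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\cC$ is learnable with sample complexity $n$, then $1-b_\cC(\eps)\le\delta^{1/n(\eps,\delta)}$ for every $\delta$. Hence $1-b_\cC(\eps)\le e^{-\eps/d'}$ for every finite $d'>d$. If $d<\infty$, then~\eqref{eq:exp} gives $\kappa(\cC)\le d+1$, and Theorem~\ref{thm:main} applies.

If $d=\infty$, choose $a_j\in(0,1)$ with $a_jf(a_j)\ge j$, and let $\Pi=\{(a_j,1/f(a_j)):j\ge1\}$. By Claim~\ref{clm:Q}, $\kappa(\cQ(\Pi))=\infty$, so Theorem~\ref{thm:main} rules out both kinds of robust learning. The learner of Claim~\ref{clm:Q} can have error above $\eps$ only if $a_j>\eps$. In that case $f(a_j)\le f(\eps)$. With $m\ge n(\eps,\delta)\ge f(\eps)\ln(1/\delta)$ samples, it therefore fails with probability at most $e^{-m/f(a_j)}\le\delta$.
\end{proof}

\section{The Approximation Factors Cannot Be Improved}\label{sec:tight}
In this section we show that the bounds of Theorem~\ref{thm:main} are attained. The upper bounds are attained even by classes whose reliability is witnessed by one ordinary learner, at every sample size.

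\begin{theorem}[Formal version of Theorem~\ref{inf:tight}]\label{thm:tight}
\leavevmode
\begin{enumerate}
\item For every real $k\ge1$ there is a countable class $\cD_k$ with $\kappa(\cD_k)=k$ such that:
\begin{itemize}
\item some learner $A$ has $\P_{S\sim q^n}[\dtv(q,A(S))>\eps]\le(1-\eps/k)^n$ for all $q\in\cD_k$, $\eps\in(0,1)$ and $n\ge1$;
\item $\cD_k$ has no $\alpha$-robust learner with $\alpha<2k$, and no proper one with $\alpha<4k$.
\end{itemize}
\item For every real $k\ge2$ there is a $k$-robustly learnable class of fragility $k$.
\end{enumerate}
\end{theorem}

Each member of $\cD_k$ has a hidden sign. It lies within $k\eta$ of a center determined by the sign, and within $2k\eta$ of the midpoint of the two centers. An indicator of mass $\eta$ reveals the member, and a further region of mass $\eta$ reveals only the sign. On clean data, error above $k\eta$ therefore requires missing a mass of $2\eta$. The adversary, however, can defeat both clues at a cost of only $\eta$: it moves the mass of the indicator to the region that signals the opposite sign.

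\paragraph{The construction.}
The domain is a disjoint union of \emph{blocks}, one for each pair of integers $M\ge2$ and $N\ge1$, together with one indicator point for each member of the class. The block for $(M,N)$ is
\[
[N]\times(W_+\sqcup W_-\sqcup R_+\sqcup R_-),
\]
where each of the four sets is a copy of $[M]^2$. We call the first coordinate the \emph{row}. Within this block, put
\[
\eta=\frac1{2k(M-1)+2},\qquad w=\frac12-\eta=k(M-1)\eta,\qquad\beta=1-\frac1M.
\]
We will use the relations
\begin{equation}\label{eq:params}
\frac w\beta=w+k\eta,\qquad\frac wM=\beta k\eta,\qquad\frac1{2M}\le k\eta<\frac12.
\end{equation}
Let $\sigma\in\{+,-\}$ and $z\in[M]^2$. Let $H_{\sigma,z}$ be the set of points of $W_\sigma$ whose first coordinate differs from that of $z$. Let $x_{\sigma,z}$ and $y_{\sigma,z}$ be the copies of $z$ in $W_{-\sigma}$ and $R_{-\sigma}$, respectively. Writing $U_B$ for the uniform distribution on $B$, define the distributions
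\begin{align*}
u&=wU_{W_+}+wU_{W_-}+\eta U_{R_+}+\eta U_{R_-},\\
c_\sigma&=(w+k\eta)U_{W_\sigma}+(\tfrac12-k\eta)U_{W_{-\sigma}}+\eta U_{R_\sigma},\\
p_{\sigma,z}&=wU_{H_{\sigma,z}}+(\tfrac12-k\eta)U_{W_{-\sigma}}+\eta U_{R_\sigma}+(k-1)\eta\,\delta_{x_{\sigma,z}}+\eta\,\delta_{y_{\sigma,z}}.
\end{align*}
For either sign, the average of $p_{\sigma,z}$ over $z$ is $u$.

For $\mathbf z=(z^1,\dots,z^N)$, let $P_{\sigma,\mathbf z}$ choose a uniform row $i$ and then draw from $p_{\sigma,z^i}$. Obtain $Q_{\sigma,\mathbf z}$ from $P_{\sigma,\mathbf z}$ by moving all the mass on $[N]\times R_{-\sigma}$ to the indicator point of $(M,N,\sigma,\mathbf z)$. Thus $\dtv(P_{\sigma,\mathbf z},Q_{\sigma,\mathbf z})=\eta$. The class $\cD_k$ consists of all the $Q_{\sigma,\mathbf z}$ from all blocks.

\begin{claim}\label{clm:Dupper}
$\cD_k$ has a learner whose error exceeds $\eps$ with probability at most $(1-\eps/k)^n$.
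\end{claim}

\begin{claim}\label{clm:Dlower}
Every $\alpha$-robust learner for $\cD_k$ has $\alpha\ge2k$. If it is proper, then $\alpha\ge4k$.
\end{claim}

\subsection{Proof of Claim~\ref{clm:Dupper}}
\begin{proof}
Let $\bar u$ and $\bar c_\sigma$ be the products of $U_{[N]}$ with $u$ and $c_\sigma$. The first three terms of $p_{\sigma,z}$ have total mass $1-k\eta$ and vanish on $R_{-\sigma}$. By~\eqref{eq:params}, their sum is at most $c_\sigma$. Hence $\dtv(Q_{\sigma,\mathbf z},\bar c_\sigma)\le k\eta$. Also $(c_\sigma-u)_+=k\eta U_{W_\sigma}$, so $\dtv(Q_{\sigma,\mathbf z},\bar u)\le2k\eta$.

If the sample contains an indicator, the learner outputs the corresponding member. Otherwise any sample point reveals the block. If some point lies in $[N]\times(R_+\cup R_-)$, it reveals $\sigma$, and the learner outputs $\bar c_\sigma$. In the remaining case it outputs $\bar u$.

The probability of error above $\eps$ is at most $(1-\eta)^n$ if $\eps<k\eta$, at most $(1-2\eta)^n$ if $k\eta\le\eps<2k\eta$, and zero if $\eps\ge2k\eta$. In each case it is at most $(1-\eps/k)^n$.
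\end{proof}

\subsection{Proof of Claim~\ref{clm:Dlower}}
\begin{proof}
Fix $M$ and $\gamma\in(0,1/4)$. Let $m$ be the sample complexity of the learner at $\eps=\delta=\gamma$, and take $N>2m^2$. Draw $\sigma$ and $\mathbf z$ uniformly, give the learner $m$ samples from $P=P_{\sigma,\mathbf z}$, and let $h$ be its output. Since $\dtv(P,\cD_k)\le\eta$,
\begin{equation}\label{eq:guarantee}
\P[\dtv(h,P)>\alpha\eta+\gamma]\le\gamma,\qquad\text{and so}\qquad\E\,\dtv(h,P)\le\alpha\eta+2\gamma.
\end{equation}
The sampled rows are independent of $(\sigma,\mathbf z)$, and are distinct except with probability $m^2/N$. Condition on a sequence of distinct rows, and let $I$ be the set of these rows. Whatever the values of $\sigma$ and $(z^i)_{i\notin I}$, the second coordinates of the samples are i.i.d.\ with law $u$. Hence $h$ is conditionally independent of $(\sigma,(z^i)_{i\notin I})$.

\emph{General learners.}
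Define $\phi:\cX\to[0,1]$ as follows. In each row $i\notin I$ of the block, $\phi$ equals $1$ on $H_{\sigma,z^i}\cup\{x_{\sigma,z^i},y_{\sigma,z^i}\}$ and equals $\beta$ on $R_\sigma$. Everywhere else it is zero. At every fixed point, the conditional expectation of $\phi$ is at most $\beta/2+1/(2M^2)$. By independence, the same bound holds for $\int\phi\,dh$. On the other hand,
\[
\int\phi\,dP\ge w+\beta\eta+k\eta-m/N.
\]
By~\eqref{eq:params}, $w+\beta\eta-\beta/2=(1-\beta)w=\beta k\eta$ and $1/(2M^2)\le k\eta/M$. Use $\dtv(h,P)\ge\int\phi\,dP-\int\phi\,dh$ and remove the conditioning. This gives
\[
\E\,\dtv(h,P)\ge(2-2/M)k\eta-2m^2/N.
\]
Compare this with~\eqref{eq:guarantee}, and let $N\to\infty$, then $\gamma\to0$, and then $M\to\infty$. We obtain $\alpha\ge2k$.

\emph{Proper learners.}
Let $Q'=Q_{-\sigma,\mathbf z'}$ be a member from the same block with the opposite sign. We bound the overlap of $P$ and $Q'$ in one row, omitting the common factor $1/N$.
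\begin{itemize}
\item On $W_\sigma$, the two measures are $wU_{H_{\sigma,z}}$, and $(\frac12-k\eta)U_{W_\sigma}$ plus one atom. The overlap is at most $\beta(\frac12-k\eta)+w/(M(M-1))=\beta(\frac12-k\eta)+k\eta/M$.
\item On $W_{-\sigma}$, the same bound holds by symmetry.
\item On $R_\sigma$ the overlap is zero, and on $R_{-\sigma}$ it is $\eta/M^2\le k\eta/M$.
\end{itemize}
Thus $|P\wedge Q'|\le\beta(1-2k\eta)+3k\eta/M$. Since $1-\beta\ge2w/M=2\beta k\eta$,
\[
\dtv(P,Q')\ge(4-7/M)k\eta.
\]
Members from other blocks are at distance $1$ from $P$, so they satisfy this bound too. When the rows are distinct, $h$ is independent of $\sigma$. A proper learner therefore has error at least $(4-7/M)k\eta$ with probability at least $\frac12(1-m^2/N)>\gamma$. By~\eqref{eq:guarantee}, $\alpha\eta+\gamma\ge(4-7/M)k\eta$. Let $\gamma\to0$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}
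\begin{proof}
Claim~\ref{clm:Dupper} gives $\kappa(\cD_k)\le k$. Claim~\ref{clm:Dlower} and Theorem~\ref{thm:main} give $2k\le2\kappa(\cD_k)$. This proves item~1.

For item~2, take $\cQ=\cQ(\{(1,1/k)\})$, which has fragility $k$ by Claim~\ref{clm:Q}. Draw $\lceil k\ln(2/\delta)/\eps\rceil$ samples from $p$. For each sample point, list the member that it names if it is an indicator, and list $\delta_0$ otherwise. Then apply Proposition~\ref{prop:select} with a fresh sample, $\gamma=\eps/2$ and failure probability $\delta/2$.

Let $s=\dtv(p,\cQ)$. If $s\ge(1-\eps)/k$, then every output has error at most $1\le ks+\eps$. Otherwise some $q\in\cQ$ has $\dtv(p,q)\le\min\{(1-\eps)/k,\ s+\eps/4\}$. Its indicator has mass at least $\eps/k$ under $p$, so $q$ is listed except with probability $\delta/2$. With probability at least $1-\delta$, the error is then at most $2\dtv(p,q)+\eps/2\le2s+\eps\le ks+\eps$.
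\end{proof}

\section{Implications for Sample Compression Schemes}
We use the compression schemes of~\cite{ABHLMP20}, except that the decoder may output any distribution and that we keep track of the failure probability. A \emph{decoder} is a deterministic measurable map from a fixed number of domain points and a fixed number of bits to a distribution. It \emph{$\eps$-compresses} a sample $S$ for $q$ if some choice of points from $S$ and of bits is decoded to a distribution within $\eps$ of $q$.

\begin{theorem}[Formal version of Theorem~\ref{inf:compression}]\label{thm:compression}
$\cC$ is robustly learnable if and only if there is $c>0$ with the following property. For every $\eps\in(0,1)$ there are a decoder and an integer $n_0$ such that, for all $q\in\cC$ and $n\ge n_0$, the decoder $\eps$-compresses $S\sim q^n$ for $q$ with probability at least $1-e^{-c\eps n}$.
\end{theorem}
\begin{proof}
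Given such a decoder, list the decodings of all messages that can be formed from $S$. This shows that $b_\cC(\eps)\ge1-e^{-c\eps}$. By~\eqref{eq:exp}, $\kappa(\cC)\le1+1/c$, so $\cC$ is robustly learnable.

Conversely, let $\cC$ be $\alpha$-robustly learnable, with $\alpha\ge1$. We may assume that the learner is deterministic. Indeed, replace its output by the average of its outputs over the seed. By convexity, this does not increase the expectation of $(\dtv(p,A(S))-\alpha\dtv(p,\cC))_+$. That expectation tends to zero uniformly in $p$, so Markov's inequality applies.

Put $\eta=\eps/(2\alpha)$. The proof of Claim~\ref{clm:tolerant} now gives a deterministic $(\eta,\eps)$-erasure tolerant list learner $A'$, with some sample size $m$. Let the decoder map $x\in\cX^m$ and an index to that entry of $A'(x)$. Apply Lemma~\ref{lem:hit} with $G=\{x:\dtv(q,A'(x))\le\eps\}$ and $\eta'=\eps/(3\alpha)$. The failure probability is at most $Ke^{-\eps n/(3\alpha)}$, where $K$ does not depend on $q$ or $n$. So $c=1/(4\alpha)$ works.
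\end{proof}

\section{Conclusions}
A learnable class fails to be robustly learnable exactly when no list learner can make its failure probability on clean data decay like $e^{-\Omega(\eps n)}$. The best rate of decay gives the optimal factor for list learners exactly, and gives tight worst-case factors for improper and proper learners. It does not locate the factor of a particular class within $[\kappa,2\kappa]$, since both ends occur. The optimal sample overhead of our reduction remains open.

\appendix
\section{Additional Preliminaries}
The following form of hypothesis selection is due to Bousquet, Kane, and Moran. For completeness we give a short proof, which makes no attempt to save samples.

\begin{proposition}[\cite{BKM19}]\label{prop:select}
For all $\ell\in\N$ and $\gamma,\delta\in(0,1)$ there are a sample size and a procedure with the following property. Given distributions $h_1,\dots,h_\ell$ and a sample from any $p$, it outputs $\hat p$ such that, with probability at least $1-\delta$,
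\[
\dtv(\hat p,h_i)\le\dtv(p,h_i)+\gamma\qquad\text{for all }i.
\]
\end{proposition}
\begin{proof}
Let $\mu=\frac1\ell\sum_ih_i$ and $f_i=dh_i/d\mu\in[0,\ell]$. On a standard Borel space, these densities can be chosen jointly measurable in the point and in $h_1,\dots,h_\ell$. Partition $\cX$ according to the values of $(\lfloor f_i/\gamma\rfloor)_{i\le\ell}$. There are at most $D=(1+\ell/\gamma)^\ell$ cells. For a distribution $v$, put
\[
\Gamma v=\sum_{\text{cells }B}v(B)\,\mu(\cdot\mid B),
\]
where $\mu(\cdot\mid B)$ means $\mu$ if $\mu(B)=0$. The map $\Gamma$ does not increase total variation distance. Also $\dtv(\Gamma h_i,h_i)\le\gamma/2$, since $f_i$ varies by at most $\gamma$ on each cell.

Let $\hat p$ be the image under $\Gamma$ of the empirical distribution of $O((D+\ln(1/\delta))/\gamma^2)$ samples. Hoeffding's inequality and a union bound over all unions of cells give $\dtv(\hat p,\Gamma p)\le\gamma/2$ with probability at least $1-\delta$. In that case $\dtv(\hat p,h_i)\le\gamma/2+\dtv(\Gamma p,\Gamma h_i)+\gamma/2\le\dtv(p,h_i)+\gamma$.
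\end{proof}

The next result is used only in the paragraph on sample complexity in Section~\ref{sec:main}.

\begin{proposition}[Theorem~1 of~\cite{BBEKM21}]\label{prop:fast}
Every class of $\ell$ distributions is $2$-robustly learnable, and for constant $\delta$ the sample complexity is $\widetilde O(\log\ell/\eps^2)$.
\end{proposition}

\begin{proposition}[Chernoff bound]\label{prop:chernoff}
A binomial random variable $Z$ satisfies $\P[Z\le\E Z/2]\le e^{-\E Z/8}$.
\end{proposition}

\end{document}
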